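# On the Embedding and Embeddability of Asymmetric Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A glider descends for free but must pay to climb. Costs of this kind are described by *asymmetric norms*, the simplest continuous quasimetrics. Wang and Isola proposed Poisson Quasimetric Embeddings (PQEs) as a general model of quasimetrics and bounded their distortion in terms of treewidth. We determine how well PQEs can represent norms.

For every asymmetric norm, the optimal PQE distortion equals a quantity from convex geometry, even when the encoder and the latent dimension are unrestricted. If the norm has dimension $d$ and reversing a trip changes its cost by a factor of at most $\lambda$, the worst-case distortion is $\Theta_d(\lambda^{1-2/d})$. Travel in a constant wind embeds perfectly, while gliding attains the worst case. Already in three dimensions, an explicit set of $n$ glider positions requires distortion $\Omega(n^{1/7})$.

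## 1 Introduction

Many asymmetric distances have a simple geometric source. For a vehicle moving through a uniform medium, the cost of going from $x$ to $y$ is $N(y-x)$, where $N$ is a norm that need not satisfy $N(v)=N(-v)$. A general model of quasimetrics should be tested on these costs.

Wang and Isola (2022a) introduced PQEs as such a model and contrasted them with earlier models built from asymmetric norms (Pitis et al., 2020). Their Theorem 5.2 gives distortion $O(t\log^2 n)$ on $n$ points of treewidth $t$. Some general quasimetrics are known to need polynomial distortion (Chuzhoy and Khanna, 2009; Mémoli et al., 2018). One might still expect a guarantee independent of $n$ and $t$ for data from a low-dimensional norm. For symmetric norms this is true, since John's theorem gives distortion at most $\sqrt d$.

We ask: *how far can the PQE guarantee be improved on asymmetric norms?* Our contributions are:

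- We give an exact formula for the optimal PQE distortion of every asymmetric norm (Section 4.1).
- We prove that the worst case in dimension $d$ and asymmetry $\lambda$ is $\Theta_d(\lambda^{1-2/d})$. Thus dimension alone bounds the distortion if and only if $d\le2$ (Section 4.2).
- We show that the obstruction persists on randomly sampled pairs (Section 4.3).
- We construct $n$ points in three dimensions that need distortion $\Omega(\min\{\lambda^{1/3},n^{1/7}\})$ (Section 5).

## 2 Preliminaries on Quasipartitions and Asymmetric Norms

We write $a^+=\max(a,0)$ and use $|\cdot|$ for the Euclidean norm.

**Quasipartitions** are the building blocks of PQEs.

**Definition 2.1 (Mixtures and Optimal Distortion).** A *quasipartition* of $X$ is a function $\pi:X\times X\to\{0,1\}$ that vanishes on the diagonal and obeys the triangle inequality. A *mixture* is a nonnegative linear combination of quasipartitions. For a finite quasimetric space $(X,\rho)$, let $c(X)$ be the least $D$ for which some mixture $\hat\rho$ satisfies $\rho\le\hat\rho\le D\rho$.

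**Fact 2.2 (PQEs and Mixtures).** The infimum of the distortions of all PQEs on $X$ is $c(X)$.

Indeed, every PQE is a mixture by construction, whatever its encoder, measures and set parametrizations. Conversely, a PQE-LH component has the form $1-\exp(-\sum_j(f_j(x)-f_j(y))^+)$. With coordinates $f_z(x)=M\pi(x,z)$ for $z\in X$, it converges to $\pi(x,y)$ as $M\to\infty$ (see also Wang and Isola, 2022a, Appendix C).

IQE-sum (Wang and Isola, 2022b) is also a mixture, since its components are $\int\max_j\mathbf 1[f_j(x)<\theta\le f_j(y)]\,d\theta$. All our lower bounds apply to it.

**Asymmetric norms** supply the distances to be embedded.

**Definition 2.3 (Asymmetric Norm).** An *asymmetric norm* on $\mathbb R^d$ is a subadditive, positively homogeneous function $N$ with $N(v)>0$ for $v\ne0$. It defines the quasimetric $\rho(x,y)=N(y-x)$. Its *asymmetry* is $\max_{v\neq0}N(-v)/N(v)$.

## 3 Embedding Asymmetric Norms

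We study the best guarantee that holds for all data sets:
$$c(N)=\sup\{c(X):X\subset\mathbb R^d\text{ finite}\}.$$
Each data set may use a different embedding.

### 3.1 A Restricted Hypothesis Space

The simplest quasipartitions of $\mathbb R^d$ are the *half-space cuts*
$$\pi_{u,\theta}(x,y)=\mathbf 1[\langle u,x\rangle<\theta\le\langle u,y\rangle].$$
Integrating over $\theta$ gives $\langle u,y-x\rangle^+$.

**Definition 3.1 (Zonoid Ratio).** A *zonoid norm* is an asymmetric norm of the form
$$Z(v)=\int\langle u,v\rangle^+\,d\mu(u),$$
where $\mu$ is a finite positive measure on the unit sphere. Let $z(N)$ be the infimum of all $D$ such that $N\le Z\le DN$ for some zonoid norm $Z$.

The Euclidean norm is a zonoid norm, and the class is preserved by linear changes of coordinates. On a finite set, a zonoid norm is a mixture of half-space cuts. Hence $c(N)\le z(N)<\infty$.

### 3.2 Two Toy Examples

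**Wind.** An aircraft has unit airspeed in a constant wind $w$ with $|w|<1$. Its travel time is
$$W_w(v)=\min\{s\ge0:|v-sw|\le s\}.$$
The asymmetry $(1+|w|)/(1-|w|)$ can be arbitrarily large, but it causes no difficulty.

**Proposition 3.2 (Wind Embeds Perfectly).** For every $d$ and $w$, $c(W_w)=z(W_w)=1$.

**Gravity.** A glider loses one unit of altitude per unit of horizontal travel. To move horizontally by $y\in\mathbb R^{d-1}$ and vertically by $t$, it must buy $(|y|+t)^+$ units of altitude. A small charge for gliding makes all distances positive, and gives the *glider norm*
$$G_\lambda(y,t)=\max\Big\{|y|+t,\ \frac{|y|-t}{\lambda}\Big\},\qquad\lambda\ge1.$$
It lies between $(|y|+|t|)/\lambda$ and $|y|+|t|$, and its asymmetry is exactly $\lambda$.

The nearly free directions form a round cone. A half-space cut can charge directions just outside the cone without charging the cone itself only if it is almost tangent there. Many headings therefore need their own cuts, and a vertical climb pays for all of them. The next section shows that more elaborate quasipartitions cannot avoid this cost.

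## 4 Theoretical Analysis of PQE Distortion

**Overview.** We first reduce arbitrary PQEs to zonoid norms (Theorem 4.1). We then solve the resulting geometric problem up to constants (Theorem 4.2).

**Assumptions.** Throughout, $d\ge2$. We place no limit on the encoder, the number of components, or the number of Poisson processes per component. Complete proofs are in the appendix.

### 4.1 An Exact Formula

**Theorem 4.1 (Half-Space Cuts Are Optimal).** Every asymmetric norm $N$ on $\mathbb R^d$ satisfies $c(N)=z(N)$.

A half-space cut needs only one Poisson process. Thus additional processes per component cannot improve the guarantee for a norm.

The analogous statement fails for general quasimetrics. On a directed $n$-cycle, deleting a uniformly random edge gives a mixture of distortion $1$. Cuts with only two sides charge a full turn equally in both directions, so their mixtures have distortion at least $n-1$.

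The proof uses the symmetries of a normed space. Averaging over translations and dilations makes the mixture additive along lines. This forces every quasipartition in it to have just two classes, separated by a hyperplane.

### 4.2 The Optimal Dependence on Asymmetry

Every symmetric predictor has distortion at least $\lambda$ on a norm of asymmetry $\lambda$, and a Euclidean one achieves $\lambda\sqrt d$. The following theorem gives the worst-case improvement offered by PQEs.

**Theorem 4.2 (Tight Distortion Bounds).** For each $d\ge2$ there are $a_d,b_d>0$ such that, for all $\lambda\ge1$:

- every norm $N$ on $\mathbb R^d$ with asymmetry at most $\lambda$ has $c(N)\le b_d\lambda^{1-2/d}$;
- the glider norm on $\mathbb R^d$ has $c(G_\lambda)\ge a_d\lambda^{1-2/d}$.

One may take $b_2=2$.

The exponent balances two costs. Resolving the cone to accuracy $\eta$ takes about $\eta^{-(d-2)/2}$ tangent half-spaces, which overcharges climbing by that factor. Covering the remaining error with a Euclidean term overcharges gliding by $\eta\lambda$. The two costs agree at $\eta=\lambda^{-2/d}$.

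### 4.3 Errors on Random Pairs

Distortion concerns the worst pair, whereas training usually minimizes an average. The obstruction also affects averages.

**Corollary 4.3 (An Error Floor).** Let $1<D<z(N)$. There is $\varepsilon=\varepsilon(N,D)>0$ with the following property. For every measurable PQE predictor $\hat\rho$ on $[0,1]^d$, every $s>0$, and independent uniform $x,y$,
$$\Pr\Big[\frac{\hat\rho(x,y)}{N(y-x)}\notin[s,sD]\Big]\ge\varepsilon.$$
Moreover, the mean squared error of $\hat\rho$ is bounded below by a positive constant independent of the PQE. The same holds for $\gamma$-discounted distances, for each fixed $\gamma\in(0,1)$.

## 5 A Hard Data Set in Three Dimensions

Theorem 4.1 uses compactness and does not say how many points exhibit the obstruction. A separate argument shows that polynomially many suffice in three dimensions.

**Theorem 5.1 (Polynomial Distortion in Three Dimensions).** There is an absolute constant $a>0$ such that, for all $\lambda\ge1$ and $n\ge2$, an explicit $n$-point set $X\subset(\mathbb R^3,G_\lambda)$ satisfies
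$$c(X)\ge a\min\{\lambda^{1/3},\,n^{1/7}\}.$$

In particular, $O(\lambda^{7/3})$ points attain the optimal order $\lambda^{1/3}$.

The set is a union of overlapping thin planks, each tangent to the glide cone. To separate the two ends of a plank, a quasipartition must either cut glides or block climbing along an almost flat surface. Surfaces with different headings overlap little, so each heading needs its own blocked climbs.

## 6 Related Work

**Quasimetric models.** DeepNorm and WideNorm learn asymmetric norms (Pitis et al., 2020). With suitable encoders, these models, MRN and IQE-maxmean approximate all finite quasimetrics arbitrarily well (Liu et al., 2023; Wang and Isola, 2022b). They take maxima of real-valued components, and our lower bounds do not apply to them.

**Quasipartitions and directed cuts.** Embedding into mixtures is dual to the directed flow-cut gap (Charikar et al., 2006). The $O(t\log^2n)$ bound comes from Mémoli et al. (2018), and An and Filtser (2026) improve it to $O(t\log n)$. Bodwin and Samborska (2026) prove an $n^{1/3+o(1)}$ upper bound for general digraphs.

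The closest lower bound is $\Omega(n^{1/7}/\log^{4/7}n)$, derived by Mémoli et al. from Chuzhoy and Khanna (2009). It places no restriction on dimension. Theorem 5.1 reaches the same exponent, without the logarithmic loss, in dimension three. To our knowledge, unbounded distortion was not known in any fixed dimension. Forcing many pairs to use different cuts of shared edges is an idea of Saks et al. (2004). Strictly convex families of lattice directions appear in Hesse (2003).

**Linearization and convex geometry.** For symmetric norms and embeddings into $L_1$, the counterpart of Theorem 4.1 is classical (Bolker, 1969; Heinrich and Mankiewicz, 1982). We borrow invariant averaging from Aharoni et al. (1985). We take the use of additivity along geodesics to constrain cuts from Cheeger and Kleiner (2010) and Lee and Raghavendra (2010). Our addition is to control the quasipartitions and their symmetrizations together, which reduces arbitrary partial orders to cuts. The upper bound uses polytope approximation (Bronshtein and Ivanov, 1975). The overlap count in Theorem 5.1 adapts Córdoba's (1977) second-moment argument for Kakeya sets.

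## 7 Implications

PQEs and IQE-sum can have arbitrarily large distortion on a cost with a one-line formula in three variables. A larger encoder or latent space does not remove this error. For such costs, a head that takes maxima has a provable advantage in expressivity.

The size of the asymmetry does not by itself decide whether a cost is hard, as wind and gliding show. The zonoid ratio does.

We have not determined the dependence of $a_d$ and $b_d$ on $d$, or the optimal exponent of $n$ in three dimensions. The floor in Corollary 4.3 may also be numerically small, and its size on practical tasks remains to be measured.

# Appendix

## A Proofs for Section 3: Embedding Asymmetric Norms

We use a standard property of zonoids.

**Lemma A.1 (Adding a Drift).** Let $\mu$ be a finite positive measure on the unit sphere. If an asymmetric norm has the form
$$Z(v)=\int|\langle u,v\rangle|\,d\mu(u)+\langle b,v\rangle,$$
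then it is a zonoid norm.

*Proof.* Since $Z(\pm v)\ge0$, we have $|\langle b,v\rangle|\le\int|\langle u,v\rangle|\,d\mu$. By the Hahn–Banach theorem in $L_1(\mu)$, there is a function $s$ with $|s|\le1$ and $\langle b,v\rangle=\int s(u)\langle u,v\rangle\,d\mu$ for all $v$. Hence
$$Z(v)=\int\big[(1+s(u))\langle u,v\rangle^++(1-s(u))\langle -u,v\rangle^+\big]\,d\mu(u).\qquad\square$$

*Proof of Proposition 3.2.* Solving $|v-sw|^2=s^2$ gives the navigation formula (see Bao et al., 2004)
$$W_w(v)=\frac{\sqrt{(1-|w|^2)|v|^2+\langle w,v\rangle^2}-\langle w,v\rangle}{1-|w|^2}.$$
The square root is a Euclidean norm in suitable coordinates, so it has the form $\int|\langle u,v\rangle|\,d\mu$. Apply Lemma A.1. $\square$

## B Proofs for Section 4: Theoretical Analysis of PQE Distortion

### B.1 Theorem 4.1: Half-Space Cuts Are Optimal

**Proof strategy.** We already know that $c(N)\le z(N)<\infty$. For the converse, we

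1. combine the embeddings of all finite rational sets into one invariant system;
2. show that its quasipartitions are sums of half-space cuts;
3. average these cuts to obtain a zonoid norm.

*Proof.* Put $D=c(N)$.

**1. An invariant system.** For finite $P\subset\mathbb Q^d$, let $\Pi(P)$ be the finite set of nonzero quasipartitions of $P$. A *system* is a family of weights $w_P(\tau)\ge0$, indexed by all such $P$ and all $\tau\in\Pi(P)$, with two properties:

- **(a)** If $P\subset P'$ and $\tau\in\Pi(P)$, then $w_P(\tau)$ is the sum of $w_{P'}(\tau')$ over all $\tau'$ that restrict to $\tau$.
- **(b)** For $x,y\in P$, we have $N(y-x)\le\sum_\tau w_P(\tau)\tau(x,y)\le DN(y-x)$.

By (b), each $w_P(\tau)$ lies in $[0,D\max_{x,y\in P}N(y-x)]$. The systems form a closed convex subset of the product of these compact intervals.

This subset is nonempty. Any finite list of constraints involves finitely many sets $P$. To satisfy it, embed their union with distortion at most $D$ and restrict the mixture to each $P$. Compactness then gives a system.

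Rational translations and dilations act on systems by
$$(T_bw)_P(\tau)=w_{P+b}(\tau+b),\qquad (S_rw)_P(\tau)=r^{-1}w_{rP}(r\tau),$$
for $b\in\mathbb Q^d$ and $r\in\mathbb Q_{>0}$. Here $\tau+b$ and $r\tau$ denote $\tau$ transported to the image set.

The Markov–Kakutani theorem states that commuting continuous affine self-maps of a nonempty compact convex set in a Hausdorff topological vector space have a common fixed point. So the systems fixed by all $T_b$ form a nonempty compact convex set. The maps $S_r$ preserve this set and commute with each other. A second application gives a system $w$ fixed by all $T_b$ and all $S_r$.

Let $\sigma_\tau(x,y)=\max\{\tau(x,y),\tau(y,x)\}$, and define
$$Z(y-x)=\sum_\tau w_P(\tau)\tau(x,y),\qquad M(y-x)=\sum_\tau w_P(\tau)\sigma_\tau(x,y).$$
By (a), the sums do not depend on the set $P\ni x,y$. By invariance, they depend only on $y-x$ and are homogeneous under positive rational scalars. By (b), $N\le Z\le DN$ on $\mathbb Q^d$.

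**2. Only half-space cuts remain.** Let $x,y,z\in P$ with $y$ on the segment $[x,z]$. Homogeneity gives $M(z-x)=M(y-x)+M(z-y)$. Each $\sigma_\tau$ obeys the triangle inequality, so every $\tau$ with $w_P(\tau)>0$ satisfies
$$\sigma_\tau(x,z)=\sigma_\tau(x,y)+\sigma_\tau(y,z).\tag{1}$$

Fix such a $\tau$. By (a), it has an extension of positive weight to every larger finite set. Extending successively along an exhaustion of $\mathbb Q^d$ gives a quasipartition of $\mathbb Q^d$ satisfying (1) on all segments.

The relation $\sigma_\tau=0$ is an equivalence relation with at least two classes. Let $E$ be one class. By (1), $E$ contains every rational point between two of its points. The same holds for $\mathbb Q^d\setminus E$, since otherwise the right side of (1) would be $2$. Thus both sets are closed under rational convex combinations.

Their real convex hulls are disjoint. A common point would give a feasible finite system of rational linear constraints on the coefficients of two convex combinations. That system would have a rational solution, giving a point in both sets.

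A hyperplane therefore weakly separates the two hulls. It follows that $E$ contains all rational points of some open half-space. Disjoint open half-spaces have opposite normals, so no three are pairwise disjoint. Hence there are exactly two classes, $E$ and $E'$.

By the triangle inequality, $\tau$ is constant on $E\times E'$ and on $E'\times E$. The disjoint polytopes $\operatorname{conv}(E\cap P)$ and $\operatorname{conv}(E'\cap P)$ are strictly separated by a hyperplane. On $P$, therefore, $\tau$ is a half-space cut or the sum of two opposite half-space cuts.

**3. The limit is a zonoid norm.** Let $P_j=(j!)^{-1}\mathbb Z^d\cap[-2,2]^d$. Step 2 gives finitely supported positive measures $\nu_j$ on the compact set $S^{d-1}\times[-2\sqrt d,2\sqrt d]$ with
$$Z(y-x)=\int\pi_{u,\theta}(x,y)\,d\nu_j(u,\theta)\qquad(x,y\in P_j).\tag{2}$$
Each cut in the support separates some ordered pair of corners of the cube. So the mass of $\nu_j$ is at most the sum of $Z(y-x)$ over these pairs, which does not depend on $j$. Pass to a subsequence converging weakly to a measure $\nu$.

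Let $\kappa$ be the density of one coordinate of a uniform point in the unit ball. It is bounded and continuous because $d\ge2$. Fix a rational $v$ with $|v|\le1$. For large $j$, set $y=x+v$ in (2) and average over all $x\in P_j$ with $|x|\le1$. The averaged integrand converges to the continuous function
$$(u,\theta)\longmapsto\int_{\theta-\langle u,v\rangle^+}^{\theta}\kappa(s)\,ds.$$
The convergence is uniform. Indeed, the lattice cells meeting the boundary of a slab intersected with the ball have total volume $O_d(1/j!)$, uniformly over slabs. Hence
$$Z(v)=\int\!\!\int_{\theta-\langle u,v\rangle^+}^{\theta}\kappa(s)\,ds\,d\nu(u,\theta).$$

For any rational $v$, apply this identity to $v/k$, multiply by $k$, and let the integer $k\to\infty$. Homogeneity and dominated convergence give
$$Z(v)=\int\langle u,v\rangle^+\,\kappa(\theta)\,d\nu(u,\theta).$$
The right side is continuous in $v$, so it lies between $N$ and $DN$ on all of $\mathbb R^d$. It is a zonoid norm, and $z(N)\le D$. $\square$

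### B.2 Theorem 4.2: Tight Distortion Bounds

By Theorem 4.1, it suffices to bound $z$. In this subsection, $\lesssim$ and $\asymp$ hide factors depending only on $d$.

#### B.2.1 The Lower Bound

The case $d=2$ is trivial, so let $d\ge3$. Let $\omega$ be uniform on the unit sphere of $\mathbb R^{d-1}$. Its first coordinate has density proportional to $(1-s^2)^{(d-4)/2}$. Therefore, for $r\ge0$,
$$\Phi(r):=\mathbb E(\omega_1-r)^+\asymp\big((1-r)^+\big)^{d/2}.$$

We claim that, for all $(\xi,q)\in\mathbb R^{d-1}\times\mathbb R$ and $0<\eta\le1/2$,
$$\mathbb E\big(\langle\xi,\omega\rangle-(1-\eta)q\big)^+\lesssim\mathbb E\big(\langle\xi,\omega\rangle-q\big)^++\eta^{d/2}q^+.\tag{3}$$
If $q\le0$, the first term on the right suffices. If $q>0$ and $q\ge2|\xi|$, the left side vanishes. Otherwise, put $r=q/|\xi|\in(0,2)$. The left side is then
$$|\xi|\Phi((1-\eta)r)\lesssim|\xi|\big((1-r)^++\eta r\big)^{d/2}\lesssim|\xi|\Phi(r)+|\xi|\,r\,\eta^{d/2}.$$
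This proves (3).

Suppose that $G_\lambda\le Z\le DG_\lambda$ for a zonoid norm $Z$. Integrating (3) against the measure defining $Z$ gives
$$\mathbb E\,Z(\omega,-1+\eta)\lesssim\mathbb E\,Z(\omega,-1)+\eta^{d/2}Z(0,1).$$
We have $G_\lambda(\omega,-1+\eta)\ge\eta$, $G_\lambda(\omega,-1)=2/\lambda$ and $G_\lambda(0,1)=1$. Thus
$$\eta\lesssim D(\lambda^{-1}+\eta^{d/2}).$$
Taking $\eta=\frac12\lambda^{-2/d}$ gives $D\gtrsim\lambda^{1-2/d}$. $\square$

#### B.2.2 The Upper Bound

Let $C=\{u:\langle u,v\rangle\le N(v)\text{ for all }v\}$. This is a convex body containing $0$, and $N(v)=\max_{u\in C}\langle u,v\rangle$.

**The case $d\ge3$.** We use the following theorem of Bronshtein and Ivanov (1975). For $k\ge2$ and $0<\epsilon\le1$, every nonempty compact convex subset of the unit ball of $\mathbb R^k$ is within Hausdorff distance $\epsilon$ of a polytope with $O_k(\epsilon^{-(k-1)/2})$ vertices. We may assume the vertices lie in the set, since moving each to its nearest point in the set at most doubles the error.

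Apply John's theorem to the symmetric norm $\max\{N(v),N(-v)\}$. After a linear change of coordinates,
$$\frac{|v|}{\lambda\sqrt d}\le N(v)\le|v|.$$
In particular, $C$ lies in the unit ball.

Put $\eta=\lambda^{-2/d}$. For each $r=2^{-j}\in[\eta,1]$, consider every facet $F$ of $[-r,r]^d$ that meets $C$. Choose $O_d((r/\eta)^{(d-2)/2})$ points of $C\cap F$ whose convex hull is within distance $\eta$ of $C\cap F$. Let $U$ be the set of all chosen points. Summing a geometric series gives $|U|\lesssim\eta^{-(d-2)/2}$. Define the zonoid norm
$$Z(v)=2\sum_{a\in U}\langle a,v\rangle^++2\sqrt d\,\eta|v|.$$

We check that $\langle u,v\rangle\le Z(v)$ for every $u\in C$. If $\|u\|_\infty<2\eta$, the Euclidean term suffices. Otherwise $u=su'$, where $1\le s<2$ and $u'$ lies in one of the sets $C\cap F$. Then
$$\langle u',v\rangle\le\sum_{a\in U}\langle a,v\rangle^++\eta|v|,$$
and the claim follows. Hence $N\le Z$.

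Since $U\subset C$, we also have
$$Z\le(2|U|+2d\eta\lambda)N\lesssim\lambda^{1-2/d}N.$$

**The case $d=2$.** We use two classical facts (see Schneider, 2014). A planar convex body with centroid $g$ satisfies $-(C-g)\subset2(C-g)$. Every symmetric norm on the plane has the form $\int|\langle u,v\rangle|\,d\mu$ for a finite positive measure $\mu$.

The first fact says that $3g-C\subset2C$. Consequently,
$$Z(v)=\max\{N(v),\,N(-v)+3\langle g,v\rangle\}$$
satisfies $N\le Z\le2N$. It is the support function of $\operatorname{conv}(C\cup(3g-C))$, a body symmetric about $3g/2$. So $Z(v)-\frac32\langle g,v\rangle$ is a symmetric norm. By the second fact and Lemma A.1, $Z$ is a zonoid norm. $\square$

### B.3 Corollary 4.3: An Error Floor

*Proof.* By Theorem 4.1, some set $\{x_1,\dots,x_n\}$ has optimal distortion greater than $D$. Rescale and translate it into the open unit cube. Choose disjoint closed balls around its points, inside the cube and of equal volume $V$. If they are small enough, every choice of one point per ball still has optimal distortion greater than $D$.

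Every such choice contains an ordered pair whose ratio $\hat\rho/\rho$ lies outside $[s,sD]$. Choose the points independently and uniformly. Some ordered pair of balls then gives such a ratio with probability at least $n^{-2}$. This proves the first claim with $\varepsilon=V^2/n^2$.

For the second claim, take $s=D^{-1/2}$. The true distances between distinct balls lie in a fixed compact subset of $(0,\infty)$. On the pairs just found, the absolute error is therefore bounded away from zero, both for distances and for discounted distances. $\square$

## C Proofs for Section 5: A Hard Data Set in Three Dimensions

**Proof strategy.** For an integer $K\ge2$, we

1. place $K^4$ planks in a set of $O(K^7)$ points;
2. show that separating the ends of a plank requires cutting glides or forming many *barriers* of blocked climbs;
3. show that barriers overlap little;
4. deduce a linear inequality for all mixtures, which forces distortion $\Omega(K)$ when $\lambda\ge K^3$.

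Fix the constants $B_0=5120$, $B=4B_0$ and $A=2B$. All implicit constants in this appendix are absolute.

### C.1 The Construction

**Coordinates.** Identify $(y_1,y_2,t)\in\mathbb R^3$ with the matrix
$$\begin{pmatrix}t+y_1&y_2\\y_2&t-y_1\end{pmatrix}=\begin{pmatrix}h&Kx\\Kx&-K^2i\end{pmatrix}.$$
This defines new linear coordinates $(i,x,h)$, which we use from now on. The eigenvalues are $\ell_\pm=t\pm|y|$, and $G_\lambda=\max\{\ell_+,-\ell_-/\lambda\}$. The step $e=(0,0,1)$, which we call a *climb*, has $G_\lambda(e)=1$ and $G_\lambda(-e)=1/\lambda$.

For a *slope* $p\in\{A,2A,\dots,KA\}$, put
$$f_p(i,x,h)=h+2px-p^2i.$$
The Rayleigh quotient at $(1,p/K)$ gives
$$G_\lambda(v)\ge\frac{f_p(v)^+}{1+A^2}.\tag{4}$$

**Planks.** A plank $\Gamma$ is specified by a slope $p$ and integers $0\le\alpha<K$ and $0\le\beta<K^2$. Its *local coordinates* are $(i,s,r)$, where
$$s=x-pi-\alpha K,\qquad r=f_p(i,x,h)-4\beta K.$$
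The plank consists of all $(i,x,h)\in\mathbb Z\times K^{-1}\mathbb Z\times\mathbb Z$ with
$$0\le i\le K,\qquad0\le s<K,\qquad0\le r<4K.$$
There are $K^4$ planks, and those of equal slope are disjoint.

We call $i$ the *layer* and $(i,s)$ the *column* of a point. Each layer of a plank has $K^2$ columns, indexed by $s\in K^{-1}\mathbb Z\cap[0,K)$. Each column has $4K$ points $z(i,s,j)$, indexed by $j=\lfloor r\rfloor$. They satisfy $z(i,s,j+1)=z(i,s,j)+e$.

The plank also has two *ends*, whose local coordinates are
$$a_\Gamma=(-K,0,K+1),\qquad b_\Gamma=(2K,0,3K-1).$$
By (4),
$$G_\lambda(b_\Gamma-a_\Gamma)\ge\frac{2K-2}{1+A^2}=\Omega(K).\tag{5}$$

Let $X_K$ be the union of all planks and their ends. Plank points have $|x|=O(K^2)$ and $|h|=O(K^3)$. There are thus $O(K)$ choices of $i$ and $O(K^3)$ choices each of $x$ and $h$. Hence $|X_K|=O(K^7)$.

**Glides.** In the local coordinates of a plank, every displacement satisfies
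$$\Delta h=\Delta r-2p\Delta s-p^2\Delta i,\qquad(\Delta x)^2+\Delta i\,\Delta h=(\Delta s)^2+\Delta i\,\Delta r.$$
If $\Delta i>0$ and $(\Delta s)^2\le-\Delta i\,\Delta r$, its matrix is negative semidefinite. Its length is then at most $(K^2\Delta i-\Delta h)/\lambda$. This gives the first three of the following families of short pairs, which we call *glides*.

| Glide | Displacement | Length |
|---|---|---|
| $a_\Gamma\to z(i,s,0)$ | $K\le\Delta i\le2K$, $\lvert\Delta s\rvert<K$, $-K-1\le\Delta r\le-K$ | $O(K^3/\lambda)$ |
| $z(i,s,4K-1)\to b_\Gamma$ | as above | $O(K^3/\lambda)$ |
| $z(i,s,j)\to z(i+1,s',j-5)$, for $\lvert s-s'\rvert<2$ | $\Delta i=1$, $-6<\Delta r<-4$ | $O(K^2/\lambda)$ |
| $z(i,s,j)\to z(i,s,j-1)$ | $-e$ | $1/\lambda$ |

Draw $i$ uniformly from $\{0,\dots,K-1\}$. Independently draw $k$ uniformly from $\{0,\dots,K-2\}$, and then draw $s,s'$ independently and uniformly from $K^{-1}\mathbb Z\cap[k,k+2)$. Let $\bar s$ be an independent uniform element of $K^{-1}\mathbb Z\cap[0,K)$. For a function $\pi$ on pairs, define the linear functional
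$$\begin{aligned}
L_\Gamma(\pi)={}&\mathbb E\sum_{j=5}^{4K-1}\pi\big(z(i,s,j),z(i+1,s',j-5)\big)\\
&+\mathbb E\Big[\pi\big(a_\Gamma,z(i,\bar s,0)\big)+\pi\big(z(i,\bar s,4K-1),b_\Gamma\big)+\sum_{j=1}^{4K-1}\pi\big(z(i,\bar s,j),z(i,\bar s,j-1)\big)\Big].
\end{aligned}$$
For the true distance $\rho$, the table gives
$$L_\Gamma(\rho)=O(K^3/\lambda).\tag{6}$$

### C.2 Separated Planks Contain Barriers

Fix a quasipartition $\pi$ of $X_K$. Its set of blocked climbs is
$$F=\{z\in X_K:z+e\in X_K,\ \pi(z,z+e)=1\}.$$

**Definition C.1 (Barrier).** A *barrier* in a plank $\Gamma$ of slope $p$ is a set $S\subset F\cap\Gamma$ with the following properties. It lies in one layer, has at least $K^2/2$ points, and has at most one point per column. Moreover,
$$|f_p(z)-f_p(z')|\le B\big(1+|x(z)-x(z')|\big)\qquad(z,z'\in S).\tag{7}$$

**Lemma C.2 (Existence of Barriers).** If $\pi(a_\Gamma,b_\Gamma)=1$ and $L_\Gamma(\pi)\le1/100$, then at least $K/2$ layers of $\Gamma$ contain a barrier.

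*Proof.* Let $R=\{z:\pi(a_\Gamma,z)=0\}$. If $z\in R$ and $\pi(z,z')=0$, then $z'\in R$. Let $\varphi(i,s)\in[0,4K]$ be the number of points of $R$ in column $(i,s)$.

**Most columns contain a blocked climb.** Call a column *clean* if the bracketed expression in $L_\Gamma(\pi)$ vanishes on it. At most $1/100$ of the columns with $i<K$ are unclean.

In a clean column, $R$ contains the bottom point and is closed downward. It omits the top point because $b_\Gamma\notin R$. Hence
$$z(i,s,\varphi(i,s)-1)\in F.\tag{8}$$

**The height varies slowly on average.** Each uncut glide from a point of $R$ in column $(i,s)$ ends at a different point of $R$ in column $(i+1,s')$. Thus
$$\varphi(i,s)-\varphi(i+1,s')\le5+\sum_{j=5}^{4K-1}\pi\big(z(i,s,j),z(i+1,s',j-5)\big).$$
It follows that $\mathbb E(\varphi(i,s)-\varphi(i+1,s'))^+\le6$.

Since $s$ and $s'$ have the same law, telescoping over layers gives
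$$\mathbb E\big(\varphi(i+1,s')-\varphi(i,s)\big)\le4K/K=4.$$
Using $|q|=2q^+-q$, we obtain $\mathbb E|\varphi(i,s)-\varphi(i+1,s')|\le16$. Let $s''$ be a third independent sample from $K^{-1}\mathbb Z\cap[k,k+2)$. The triangle inequality gives
$$\mathbb E|\varphi(i,s)-\varphi(i,s'')|\le32.$$

By Markov's inequality, at least $(1-\frac14-\frac1{10})K\ge K/2$ layers satisfy both of the following: this expectation conditioned on $i$ is at most $128$, and at most $1/10$ of the columns are unclean. Fix such a layer and write $\varphi(s)=\varphi(i,s)$.

**Extracting a barrier.** Let *block* $k$ consist of the $K$ columns with $\lfloor s\rfloor=k$. Let $m_k$ be the mean of $\varphi$ on this block, and let $v_k$ be the mean of $|\varphi-m_k|$ there. Let $o_k$ be the expectation of $|\varphi(s)-\varphi(s'')|$ given $k$, so that $\sum_ko_k\le128K$.

Conditioning on the blocks containing $s$ and $s''$ gives
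$$o_k\ge\tfrac14v_k+\tfrac14v_{k+1}+\tfrac12|m_{k+1}-m_k|.$$
Therefore
$$\sum_kv_k\le512K,\qquad\sum_k|m_{k+1}-m_k|\le256K.$$

Discard three kinds of columns.

- Discard unclean columns. They form a fraction at most $1/10$.
- Discard columns with $|\varphi(s)-m_{\lfloor s\rfloor}|>B_0$. They form a fraction at most $512/B_0=1/10$.
- Discard each block $k$ for which some $k'>k$ has $|m_{k'}-m_k|>B_0(k'-k)$. These form a fraction at most $1/20$.

To verify the last bound, take the leftmost discarded block $k$ and a witness $k'$. Then take the leftmost discarded block at or after $k'$, and continue. The resulting intervals $[k,k')$ are disjoint and cover all discarded blocks. Their total length is at most $256K/B_0=K/20$.

At least $K^2/2$ columns remain. Any two remaining columns $s<s'$ satisfy
$$|\varphi(s)-\varphi(s')|\le2B_0+B_0(\lfloor s'\rfloor-\lfloor s\rfloor)\le B_0(3+s'-s).$$
The points (8) in these columns have $\lfloor r\rfloor=\varphi-1$. Within one layer, differences in $s$ equal differences in $x$. These points therefore satisfy (7) and form a barrier. $\square$

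### C.3 Barriers Overlap Little

**Lemma C.3 (Union of Barriers).** Let $\mathcal S$ be an indexed family of barriers, with at most one for each plank and layer. Then
$$\Big|\bigcup_{S\in\mathcal S}S\Big|\ge\frac{K^2|\mathcal S|}{16A+4}.$$

*Proof.* Assume $\mathcal S$ is nonempty, and fix $S\in\mathcal S$ of slope $p$. It is disjoint from barriers in other layers and from other barriers of slope $p$. Consider another slope $p'$ and put $\delta=|p-p'|\in[A,AK]$.

Let $S'$ have slope $p'$ and let $z,z'\in S\cap S'$. Write $\ell=|x(z)-x(z')|$. Within a layer, $f_p-f_{p'}=2(p-p')x+\text{const}$. Applying (7) to both barriers gives
$$2\delta\ell\le2B(1+\ell).$$
Since $\delta\ge A=2B$, this implies $\ell\le A/\delta$. The points of $S$ have distinct $x$-coordinates in $K^{-1}\mathbb Z$, so
$$|S\cap S'|\le1+AK/\delta\le2AK/\delta.$$

We next count the planks of slope $p'$ that meet $S$. On $S$, the coordinate $x$ ranges over an interval of length less than $K$, which allows at most two values of $\alpha$. The function $f_{p'}$ ranges over an interval of length at most $4K+2\delta K$, which allows at most $3+\delta/2\le\delta$ values of $\beta$. So there are at most $2\delta$ such planks.

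Each slope $p'\ne p$ therefore contributes at most $4AK$ to $\sum_{S'}|S\cap S'|$. Including $S$ itself,
$$\sum_{S'\in\mathcal S}|S\cap S'|\le(4A+1)K^2.$$
The Cauchy–Schwarz inequality now gives
$$\Big|\bigcup_{S\in\mathcal S}S\Big|\ge\frac{\big(\sum_S|S|\big)^2}{\sum_{S,S'}|S\cap S'|}\ge\frac{(|\mathcal S|K^2/2)^2}{(4A+1)K^2|\mathcal S|}.\qquad\square$$

### C.4 Proof of Theorem 5.1

*Proof.* Let $q$ be the number of planks with $\pi(a_\Gamma,b_\Gamma)=1$ and $L_\Gamma(\pi)\le1/100$. Lemma C.2 supplies at least $qK/2$ barriers, all contained in $F$. Lemma C.3 gives $q\le(32A+8)|F|/K^3$. Every other separated plank has $100L_\Gamma(\pi)>1$. Thus every quasipartition of $X_K$ satisfies
$$\sum_\Gamma\pi(a_\Gamma,b_\Gamma)\le100\sum_\Gamma L_\Gamma(\pi)+\frac{32A+8}{K^3}\sum_{z:\ z,\,z+e\in X_K}\pi(z,z+e).\tag{9}$$
This inequality is linear, so every mixture satisfies it.

Apply (9) to a mixture with $\rho\le\hat\rho\le D\rho$. By (5), the left side is $\Omega(K^5)$. By (6), together with $G_\lambda(e)=1$ and $|X_K|=O(K^7)$, the right side is $O\big(DK^4(K^3/\lambda+1)\big)$. Consequently,
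$$c(X_K)=\Omega(K)\qquad\text{whenever }\lambda\ge K^3.$$

Finally, let $C_0$ be an absolute constant with $|X_K|\le C_0K^7$, and take
$$K=\big\lfloor\min\{\lambda^{1/3},(n/C_0)^{1/7}\}\big\rfloor.$$
If $K\ge2$, add arbitrary points to $X_K$ until it has $n$ points. This cannot decrease its optimal distortion. If $K<2$, the claim follows from $c(X)\ge1$ once $a$ is small enough. $\square$
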